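\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\no}[1]{\Vert #1\Vert_\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\Omega}
\newcommand{\Ph}[1]{\hat P^{(#1)}}
\newcommand{\Pexp}{\hat P^{(\mathrm{exp})}}
\newcommand{\Pnnl}{\hat P^{(\mathrm{nnl})}}
\newcommand{\Pols}{\hat P^{(\mathrm{ols})}}

\title{\textbf{Adaptivity of Network Mixing:\\ A Short Proof and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Estimating the edge probabilities of a network usually begins with a choice among competing models. Li and Le (2021) showed that this choice can be avoided: mixing the candidate estimators with exponential weights is almost as accurate as using the best of them. We give a short proof of their adaptivity theorem from first principles. It bounds the expectation of each weight and then applies the inequalities of Jensen and Markov once each. The resulting bound has explicit constants, holds for any number of candidates and any confidence level, and also covers edge cross-validation. For non-negative linear mixing, we show that the bound stated in the same preprint under positive inner products is false. We replace it with a correct one, again with a short proof.
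\end{abstract}

\section{Introduction}

Network data record which pairs of units in a system interact. A common statistical description is the inhomogeneous Erd\H{o}s--R\'enyi model, in which edges appear independently with unknown probabilities. Block models, latent space models and graphons all lead to estimators of these probabilities, and one rarely knows which suits the network at hand.

\citet{LL} proposed to fit all the candidates on some of the node pairs and to combine them using the remaining pairs. Their adaptivity theorem (their Theorem~1) says that, with high probability, mixing with exponential weights matches the best candidate up to a small additive error. Its original proof, the only one we know of, applies Bernstein's inequality to all validation errors simultaneously. It then divides the candidates into good and bad ones, controls the bad ones by the diameter of the parameter space, and repeats the argument with a second threshold.

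Exponential weights have a long history outside network analysis. Sharp bounds in expectation were obtained by \citet{LB} and \citet{DT}, and recently for random designs by \citet{HRW}. \citet{Dal} gives a short coupling proof that covers Bernoulli data, but it concerns the expected error and needs a higher temperature than Li and Le use. In deviation, exponential weights do not attain the optimal aggregation rate \citep{DRZ,LM13}, although they satisfy bounds with leading constant above one under Gaussian noise \citep{DRXZ}. None of these results contains the adaptivity theorem. The shortest route to it that we can assemble from this literature has two stages. One first bounds all validation errors by Bernstein's inequality and a union bound, as \citet[Theorem~2.2]{Bel} does for empirical risk minimization. One then passes to exponential weights through their variational characterization by entropy.

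The proof given here needs neither stage. A number in $[0,1]$ is at most its own $\lambda$th power when $0<\lambda\le1$. This bounds the \emph{expectation} of each weight by a product of Bernoulli moment generating functions, and convexity does the rest. The device of a fractional power is not ours. It is used by \citet{Gal} in coding theory and, with exponent $1/2$, by \citet{Wal} for posterior probabilities. Exponential moments of the risk are likewise standard for Gibbs posteriors \citep{Zha}. Our observation is that, with a tuned exponent, these devices give the whole theorem, including its leading constant one and its dependence on sparsity.

Section~\ref{sec:method} states the adaptivity theorem and then turns to the two theorems of \citet{LL} on non-negative mixing. We disprove one and recover the other, with two misprints corrected. Section~\ref{sec:disc} is a brief discussion, and the proofs are in the appendices. All theorem numbers and corrections refer to the June 2021 preprint; we have not compared it with the journal version.

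\section{Network mixing estimators and their error bounds}\label{sec:method}

\paragraph{Notations.} For $\Omega\subset[n]\times[n]$, the matrix $M(\Omega)$ agrees with $M$ on $\Omega$ and vanishes elsewhere. We write
\[
\ip{M}{N}=\sum_{(i,j)\in\Omega}M_{ij}N_{ij},\qquad
\no{M}=\|M(\Omega)\|_F,\qquad \|M\|_\infty=\max_{i,j}|M_{ij}|.
\]

Let $n\ge2$, and let $A$ be a symmetric $n\times n$ matrix with zero diagonal and independent Bernoulli entries above the diagonal. Put $P=\e A$. The validation set $\Omega$ is formed independently of $A$: each pair of distinct nodes is selected independently with a fixed probability $p\in(0,1)$, and contributes both $(i,j)$ and $(j,i)$. The candidates $\Ph1,\dots,\Ph m\in[0,1]^{n\times n}$ are computed from $A(\Omega^c)$ by arbitrary methods.\footnote{Theorem~1 of \citet{LL} prints $A(\Omega)$ here. Their definition of the method and their proof both use $A(\Omega^c)$.} Set $\rho=\|P(\Omega)\|_\infty\le1$. Our upper bounds hold conditionally on $A(\Omega^c)$ for every symmetric $\Omega$, and hence also unconditionally.

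\subsection{Exponential weights and adaptivity}

The exponential mixing estimator is
\[
\Pexp=\sum_{r=1}^m\pi_r\Ph r,\qquad
\pi_r=\frac{e^{-V_r}}{\sum_{s=1}^m e^{-V_s}},\qquad V_r=\no{A-\Ph r}^2 .
\]

\begin{thm}[Adaptivity of exponential mixing]\label{thm:exp}
Let $x=\min_r\no{\Ph r-P}$, $\alpha\in(0,1)$ and $t=\log(m/\alpha)$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:main}
\no{\Pexp-P}\le\sqrt{x^2+32t}+\sqrt{32\rho t}.
\end{equation}
In particular, if $m\le n^2$, then with probability at least $1-1/n$,
\begin{equation}\label{eq:LL}
\no{\Pexp-P}\le x+16\left(\sqrt{\rho\log n}
+\min\Big\{\frac{\log(nm)}{x},\ \sqrt{\log(nm)}\Big\}\right),
\end{equation}
where $\log(nm)/0=\infty$.
\end{thm}

Theorem~1 of \citet{LL} is \eqref{eq:LL} for $m=o(n^2)$, with an unspecified constant and with $\max_{i,j}P_{ij}\ge\rho$ in place of $\rho$. It is therefore recovered in full.

\begin{rem}\label{rem:cv}
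The proof uses only that $\pi$ is a probability vector with $\pi_r\le e^{\lambda(V_s-V_r)}$ for all $r,s$ and $0<\lambda\le1/32$. This also holds for $\pi_r\propto e^{-\beta V_r}$ with any $\beta\ge1/32$, and for the point mass at a minimizer of $V_r$. So Theorem~\ref{thm:exp} applies without change to the candidate selected by single-split edge cross-validation \citep{LLZ}.
\end{rem}

\subsection{Beyond adaptivity: Non-negative weights}

Let $\lcal$ be the linear span of $\Ph1(\Omega),\dots,\Ph m(\Omega)$ and $\ccal$ the convex cone they generate, with nearest-point maps $\Pi_\lcal$ and $\Pi_\ccal$. The ordinary least squares (OLS) and non-negative linear (NNL) mixing estimators satisfy
\[
\Pols(\Omega)=\Pi_\lcal A(\Omega),\qquad \Pnnl(\Omega)=\Pi_\ccal A(\Omega).
\]
Write $Q=\Pi_\ccal P(\Omega)$ and $\ell=\log(n+m)$, and define
\[
\delta=\min_{r,s}\frac{\ip{\Ph r}{\Ph s}}{\no{\Ph r}\no{\Ph s}},\qquad
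\varepsilon=\ell\max_r\frac{\|\Ph r(\Omega)\|_\infty}{\no{\Ph r}}+\sqrt{\rho\ell}.
\]
Theorem~2 of \citet{LL} asserts that if $\delta>0$, then for an absolute constant $C$ and with high probability,
\begin{equation}\label{eq:false}
\no{\Pnnl-P}\le\no{Q-P}+C\delta^{-1/2}\varepsilon .
\end{equation}
Its proof starts by bounding $\|\Pi_\ccal A-P\|$ by $\|\Pi_\ccal(A-P)\|+\|\Pi_\ccal P-P\|$. This step is valid for subspaces but not for cones: take $\ccal=[0,\infty)$, $P=1/2$ and $A=0$. The next result shows that \eqref{eq:false} itself fails, already for block model candidates.

\begin{prop}[Counterexample]\label{prop:counter}
Let $n\to\infty$ through powers of two, and let $k\to\infty$ with $k=o(n)$. Take orthogonal vectors $v_1,\dots,v_k\in\{-1,1\}^n$ with $v_1=(1,\dots,1)^T$, such as columns of a Sylvester--Hadamard matrix. Put $H_r=v_rv_r^T-I$ and $P=H_1/2$, and let the $m=2k$ candidates be $P\pm H_r/4$. Then $Q=P(\Omega)$ and, with probability tending to one,
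\[
\delta\ge\frac19,\quad \varepsilon=O(\sqrt{\log n}),\quad
\Pnnl(\Omega)=\Pols(\Omega),\quad \no{\Pnnl-P}^2\ge\frac k4 .
\]
\end{prop}

Thus \eqref{eq:false} is violated whenever $k/\log n\to\infty$. The advantage of NNL over OLS claimed in Corollary~1 of \citet{LL}, which would be of order $m$ when $k/\log^2n\to\infty$, is also absent. A valid bound needs one more term. The following is a Bernoulli counterpart of the slow-rate bound of \citet[Theorem~1]{SH}.

\begin{thm}[Non-negative mixing]\label{thm:nnl}
Suppose that $w_1,\dots,w_m>0$ satisfy
\begin{equation}\label{eq:cone}
\Big\Vert\sum_r\beta_r\Ph r\Big\Vert_\Omega\ge\sum_r\beta_rw_r
\quad\text{for all }\beta_1,\dots,\beta_m\ge0,
\end{equation}
and let $\eta=\max_r w_r^{-1}\big(\ell\|\Ph r(\Omega)\|_\infty+\sqrt{\rho\ell}\,\no{\Ph r}\big)$. With probability at least $1-1/n$,
\begin{equation}\label{eq:nnl}
\no{\Pnnl-P}^2\le\no{Q-P}^2+16\eta^2+16\eta\no{Q}.
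\end{equation}
\end{thm}

Condition \eqref{eq:cone} covers both sets of assumptions considered by Li and Le.

\begin{coro}[Positive inner products and self-regularization]\label{cor:nnl}
Each of the following bounds holds with probability at least $1-1/n$.

(a) If $\delta>0$, then
\[
\no{\Pnnl-P}\le\no{Q-P}+4\delta^{-1/2}\varepsilon+4\delta^{-1/4}\sqrt{\varepsilon\no{Q}} .
\]

(b) Let $\sigma=\max_r\no{\Ph r}>0$ and $\kappa\in(0,1]$, and assume that every convex combination $M$ of the candidates has $\no{M}^2\ge\kappa\sigma^2$. Write $Q=\sum_r\pi^*_r\Ph r(\Omega)$ with $\pi_r^*\ge0$, and let $\Phi=\max_r\|\Ph r(\Omega)\|_\infty+\sqrt\rho\,\sigma$. Then
\[
\no{\Pnnl-P}\le\no{Q-P}+4\kappa^{-1/2}\frac{\Phi\ell}{\sigma}
+4\kappa^{-1/4}\sqrt{\Phi\|\pi^*\|_1\ell}.
\]
\end{coro}

In the setting of Proposition~\ref{prop:counter}, part (a) bounds the squared error by $O(n\sqrt{\log n})$, while $k=\lfloor n/\log n\rfloor$ makes it at least of order $n/\log n$. The added term is therefore of the right size there, up to logarithmic factors.

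Part (b) is Theorem~3 of \citet{LL}, with $\kappa^{-1/2}$ improved to $\kappa^{-1/4}$ in the last term and with two misprints corrected. Their statement has $\Pi_\lcal P(\Omega)$ for $P$ on the right-hand side and $\sigma^2$ for $\sigma$ in $\Phi$. Their proof, however, is aimed at $\no{\Pnnl-Q}$ and derives $\Phi$ with $\sigma$, which leads to the form above.

\section{Discussion}\label{sec:disc}

The adaptivity of exponential mixing follows from a bound on the mean of each weight. By Remark~\ref{rem:cv}, cross-validation has the same guarantee, so this guarantee alone does not explain the gains from mixing that Li and Le observe in simulations. Similarly, Proposition~\ref{prop:counter} shows that alignment of the candidates does not by itself make NNL better than OLS. Neither fact contradicts their experiments. It would be useful to identify the properties of fitted candidates that account for those gains.

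\begin{thebibliography}{99}

\bibitem[Bellec(2017)]{Bel}
P.~C. Bellec. Optimal exponential bounds for aggregation of density estimators. \emph{Bernoulli}, 23(1):219--248, 2017.

\bibitem[Dai et~al.(2012)]{DRZ}
D.~Dai, P.~Rigollet, and T.~Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 40(3):1878--1905, 2012.

\bibitem[Dai et~al.(2014)]{DRXZ}
D.~Dai, P.~Rigollet, L.~Xia, and T.~Zhang. Aggregation of affine estimators. \emph{Electron. J. Stat.}, 8:302--327, 2014.

\bibitem[Dalalyan(2022)]{Dal}
A.~S. Dalalyan. Simple proof of the risk bound for denoising by exponential weights for asymmetric noise distributions. arXiv:2212.12950, 2022.

\bibitem[Dalalyan and Tsybakov(2008)]{DT}
A.~S. Dalalyan and A.~B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning}, 72:39--61, 2008.

\bibitem[Gallager(1965)]{Gal}
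R.~G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory}, 11(1):3--18, 1965.

\bibitem[H{\o}gsgaard et~al.(2026)]{HRW}
M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

\bibitem[Lecu\'e and Mendelson(2013)]{LM13}
G.~Lecu\'e and S.~Mendelson. On the optimality of the aggregate with exponential weights for low temperatures. \emph{Bernoulli}, 19(2):646--675, 2013.

\bibitem[Leung and Barron(2006)]{LB}
G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52(8):3396--3410, 2006.

\bibitem[Li and Le(2021)]{LL}
T.~Li and C.~M. Le. Network estimation by mixing: adaptivity and more. arXiv:2106.02803, June 2021. Journal version: \emph{J. Amer. Statist. Assoc.}, 119:2190--2205, 2024.

\bibitem[Li et~al.(2020)]{LLZ}
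T.~Li, E.~Levina, and J.~Zhu. Network cross-validation by edge sampling. \emph{Biometrika}, 107(2):257--276, 2020.

\bibitem[Slawski and Hein(2013)]{SH}
M.~Slawski and M.~Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. \emph{Electron. J. Stat.}, 7:3004--3056, 2013.

\bibitem[Walker(2004)]{Wal}
S.~Walker. New approaches to Bayesian consistency. \emph{Ann. Statist.}, 32(5):2028--2043, 2004.

\bibitem[Zhang(2006)]{Zha}
T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory}, 52(4):1307--1321, 2006.

\end{thebibliography}

\appendix

\section{Mixing with exponential weights}

Condition on $\Omega$ and $A(\Omega^c)$, so that the candidates are fixed, and put $E=A-P$. For $(i,j)\in\Omega$ and $|u|\le1$,
\[
\e\,e^{uE_{ij}}=e^{-uP_{ij}}\big(1+P_{ij}(e^u-1)\big)\le e^{P_{ij}(e^u-1-u)}\le e^{\rho u^2}.
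\]
Taking $u=M_{ij}+M_{ji}$ and multiplying over the pairs $i<j$ in $\Omega$ gives, for any fixed matrix $M$,
\begin{equation}\label{eq:mgf}
\e\exp\ip{E}{M}\le\exp\big(2\rho\no{M}^2\big)\qquad\text{if }\|M\|_\infty\le1/2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Write $R=\no{\Pexp-P}$ and $x_r=\no{\Ph r-P}$, numbering the candidates so that $x_1=x$. Let $0<\lambda\le1/32$ and $\mu=\lambda(1-32\rho\lambda)\ge0$. Since the weights lie in $(0,1]$,
\[
\pi_r\le(\pi_r/\pi_1)^\lambda=\exp\big(\lambda x^2-\lambda x_r^2+\ip{E}{M}\big),
\qquad M=2\lambda(\Ph r-\Ph1).
\]
Here $\|M\|_\infty\le2\lambda$ and $\no{M}\le4\lambda x_r$, so \eqref{eq:mgf} gives $\e\pi_r\le e^{\lambda x^2-\mu x_r^2}$. By convexity of $X\mapsto\exp(\mu\no{X-P}^2)$,
\[
\e\,e^{\mu R^2}\le\sum_{r=1}^m e^{\mu x_r^2}\,\e\pi_r\le m\,e^{\lambda x^2}.
\]
Hence, by Markov's inequality, with probability at least $1-\alpha$,
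\begin{equation}\label{eq:lambda}
(1-32\rho\lambda)R^2\le x^2+t/\lambda .
\end{equation}
Put $a=\sqrt{x^2+32t}$ and $b=\sqrt{32\rho t}$, and choose $\lambda=t/(32t+ab)$. The right side of \eqref{eq:lambda} equals $a(a+b)$. Since $b^2\le32t$, we have $32\rho\lambda=b^2/(32t+ab)\le b/(a+b)$, so the left side is at least $aR^2/(a+b)$. Thus $R\le a+b$, which is \eqref{eq:main}.

For \eqref{eq:LL}, take $\alpha=1/n$ and use $t=\log(nm)\le3\log n$ in $b$, together with $a-x=32t/(a+x)\le\min\{16t/x,\sqrt{32t}\}$.
\end{proof}

\section{Mixing with non-negative weights}

The counterexample is in the spirit of known lower bounds for least squares over a convex hull; see \citet{DRZ} and \citet[Proposition~2.1]{Bel}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The matrix $P$ is the average of the candidates, so $Q=P(\Omega)$. Also, $\lcal$ is spanned by $H_1(\Omega),\dots,H_k(\Omega)$. Let $G_{rs}=\ip{H_r}{H_s}$. Over the choice of $\Omega$, this entry has mean $p\big((v_r^Tv_s)^2-n\big)$ and variance $4\binom n2p(1-p)\le n^2/2$. Therefore
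\[
\e\|G-pn^2I\|_F^2\le2k^2n^2=o(n^4),
\]
and with probability tending to one all eigenvalues of $G$ are at least $pn^2/2$. Fix such an $\Omega$. Then $\dim\lcal=k$ and $|\Omega|=G_{11}\ge pn^2/2$. The entries of the candidates on $\Omega$ lie in $[1/4,3/4]$, so $\delta\ge1/9$ and $\varepsilon\le3\ell|\Omega|^{-1/2}+\sqrt\ell=O(\sqrt{\log n})$.

The entries of $2E$ in $\Omega$ above the diagonal form a vector $\xi$ of independent uniform signs, and $\no{\Pi_\lcal E(\Omega)}^2=\xi^TK\xi/2$ for an orthogonal projection $K$ of rank $k$. The form $\xi^TK\xi$ has mean $k$ and variance $2\sum_{e\ne f}K_{ef}^2\le2k$. By Chebyshev's inequality, with probability at least $1-8/k$,
\begin{equation}\label{eq:chi}
k/4\le\no{\Pi_\lcal E(\Omega)}^2\le k .
\end{equation}
On this event, write $\Pi_\lcal E(\Omega)=\sum_rc_rH_r(\Omega)$. Then
\[
\|c\|_1^2\le k\|c\|_2^2\le\frac{2k}{pn^2}\,c^TGc\le\frac{2k^2}{pn^2},
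\]
so $\|c\|_1\le1/4$ for large $n$. Consequently
\[
P+\sum_rc_rH_r=(1-4\|c\|_1)P+\sum_r4|c_r|\Big(P+\frac{\operatorname{sign}(c_r)}{4}H_r\Big)
\]
is a convex combination of the candidates. Its restriction to $\Omega$ is $\Pi_\lcal A(\Omega)$, which thus lies in $\ccal$. Since $\ccal\subset\lcal$, it equals $\Pi_\ccal A(\Omega)$. The two estimators therefore agree on $\Omega$, and their squared error is the quantity in \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nnl}]
Let $X=\pm\Ph r(\Omega)$, which is nonzero by \eqref{eq:cone}, and define $s$ by $1/s=2\|X\|_\infty+\sqrt{\rho/\ell}\,\no{X}$. Apply \eqref{eq:mgf} to $sX$. By Markov's inequality, except with probability $e^{-2\ell}$,
\[
\ip{E}{X}\le2\ell/s+2\rho s\no{X}^2\le4\ell\|X\|_\infty+4\sqrt{\rho\ell}\,\no{X}\le4\eta w_r .
\]
All $2m$ such bounds hold except with probability $2m/(n+m)^2\le1/n$. By \eqref{eq:cone}, they imply $|\ip{E}{M}|\le4\eta\no{M}$ for every $M\in\ccal$.

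Let $\hat Q=\Pi_\ccal A(\Omega)$ and $D=\no{\hat Q-Q}$. As $\ccal$ is convex and contains $Q$, we have $\no{A-\hat Q}^2+D^2\le\no{A-Q}^2$. Substituting $A=P+E$ and using $\no{\hat Q}\le D+\no{Q}$, we obtain
\begin{align*}
\no{\hat Q-P}^2-\no{Q-P}^2&\le2\ip{E}{\hat Q-Q}-D^2\\
&\le8\eta\big(D+2\no{Q}\big)-D^2\le16\eta^2+16\eta\no{Q}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nnl}]
In (a), expanding the square shows that \eqref{eq:cone} holds with $w_r=\sqrt\delta\,\no{\Ph r}$, and then $\eta=\delta^{-1/2}\varepsilon$. In (b), it holds with $w_r=\sqrt\kappa\,\sigma$. Then $\eta\le\kappa^{-1/2}\Phi\ell/\sigma$ because $\ell\ge1$, and $\no{Q}\le\sigma\|\pi^*\|_1$. In both cases, take square roots in \eqref{eq:nnl}.
\end{proof}

\end{document}
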